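# Periodic Dynamic Safety Margins Are Optimally Robust, up to a Constant, near the Equilibria of Generic Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, the largest additive disturbance against which any causal controller can keep the state and input of a smooth control-affine system within a small distance $\varepsilon$ of an equilibrium. The answer is a weighted Hautus test: a Lie bracket containing $j$ control fields acts on the unstable modes like an extra input of size $\varepsilon^j$. We assume that no uncontrollable eigenvalue lies on the imaginary axis and that some bracket reaches each unstable mode. Both assumptions are generic, and the equilibria need not be stabilizable. The constants are uniform in $\varepsilon$ and over compact families of equilibria. The bound is attained by a Lyapunov-based dynamic safety margin with one additional phase variable, which is a smooth control barrier function for the augmented system. A planar example shows that the phase cannot be removed in general.

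## I. Introduction

A control barrier function (CBF) [2] guarantees safety only if its defining inequality can always be met by an admissible input. Freire and Nicotra [1] obtain this property from the dynamic safety margins (DSMs) of the explicit reference governor [3]. They attach an invariant set to each equilibrium and treat the choice of equilibrium as a state. The construction handles general state and input constraints, provided every equilibrium can be stabilized.

This leaves open how much is lost by designing safety in this way. Suppose the constraints leave a clearance $\varepsilon$ around an equilibrium. How large a disturbance can the best controller withstand, and can a DSM withstand a comparable one? At a fixed, linearly stabilizable equilibrium, both answers are of order $\varepsilon$. Underactuated systems, however, can lose stabilizability along their equilibrium manifold, or never have it, and still admit robustly safe operation. The existing DSM constructions do not apply there.

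We answer both questions for generic smooth systems and small $\varepsilon$. Up to a constant factor, the largest tolerable disturbance at an equilibrium $\bar x$ is
$$
\min\Big\{\varepsilon,\ \min_{p}\ \max_X\ \varepsilon^{\deg X}\,|pX(\bar x)|\Big\}.
$$
Here $p$ ranges over the unit vectors of the unstable left subspace of the linearization, $X$ ranges over a finite family of Lie brackets, and $\deg X$ counts the control fields in $X$. A DSM centered on a small periodic orbit attains this value up to a constant.

### A. Related Works

The DSM approach has been extended to trajectory predictions [4] and to bounded disturbances [5], and a related governor appears in [6]. All of these start from a controller that stabilizes each equilibrium. The closest, [5], assumes input-to-state stabilizability and gives sufficient conditions for robust safety.

Hamilton–Jacobi methods [7] characterize robust safety through a partial differential equation. Converse theorems such as those in [8] start from a safe feedback. The obstructions in [9], [10] are topological and concern continuous feedback. These works do not give the dependence of the tolerable disturbance on the clearance.

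Several tools used below are known. Linearizing along a periodic trajectory to recover controllability is Coron's return method [11]. The existence of inputs that reveal all Lie brackets to the linearization is due to Coron [12] and Sontag [13]. Morin and Samson [15] use phase variables for practical stabilization of driftless systems. Periodic orbits with controllable linearization are also central to the study of hyperbolic control sets [16]. See [17] for practical stabilization in the presence of an uncontrollable mode, and [18] for slow motion along a path of equilibria.

Grading brackets by their number of control fields is classical [19]. Our coordinates adapt the scaling maps of Nagel, Stein and Wainger [20], whose uniform theory is developed in [21]. To our knowledge, the two-sided robustness estimate and the optimality of DSMs are new.

### B. Contributions

Under Assumption 1 below, which is generic, we prove the following.

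- For small clearance, no causal controller tolerates more than a constant multiple of an explicit bracket index $\sigma$ (Theorem 1). The controller may be discontinuous, have memory and measure the disturbance.
- One smooth Lyapunov-based DSM with a phase variable covers all references with $\sigma\ge\delta$. It tolerates disturbances of order $\delta$ and reference speeds of order $\varepsilon$ (Theorem 2 and Corollary 1).
- For small clearance, these DSMs are therefore optimally robust up to a constant independent of the reference and the clearance (Theorem 3).
- For a planar system, no smooth, strictly invariant DSM without a phase covers the equilibrium path (Proposition 1).

Section II defines the margin and the index. Section III proves the upper bound, and Section IV constructs the DSM. Section V summarizes the synthesis, Section VI works out two examples, and Section VII concludes.

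### C. Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis. The symbol $p$ denotes a row vector. We set $[X,Y]=\mathrm{ad}_XY=DY\,X-DX\,Y$. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis.

Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise, they do not depend on $v$, $\varepsilon$ or $\delta$. We write $a\asymp b$ if $cb\le a\le Cb$. A family of maps is *uniformly smooth* if the maps and their derivatives of each order are bounded independently of $v,\varepsilon,\delta$.

## II. Preliminaries

Consider
$$
\dot x=f(x)+g(x)u+d,\qquad x,d\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}
$$
where $f$ and the columns $g_1,\dots,g_m$ of $g$ are $C^\infty$. Let $\bar x(v)$ and $\bar u(v)$ be smooth functions of a reference $v\in\mathbb R^l$ satisfying $f(\bar x)+g(\bar x)\bar u=0$. Fix a compact set $\mathcal V\subset\mathbb R^l$.

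### A. Robustness Margin

We measure safety by the conditions
$$
|x-\bar x(v)|\le\varepsilon,\qquad |u-\bar u(v)|\le\varepsilon. \tag{2}
$$
If constraint sets $\mathcal X$ and $\mathcal U$ contain $\bar x(\mathcal V)$ and $\bar u(\mathcal V)$ in their interiors, then (2) implies $x\in\mathcal X$ and $u\in\mathcal U$ for all small $\varepsilon$.

A *causal controller* is any map from measurable disturbances to measurable inputs such that disturbances agreeing on $[0,t]$ produce inputs agreeing almost everywhere on $[0,t]$.

**Definition 1.** The *robustness margin* $\delta^*(v,\varepsilon)$ is the supremum of those $\delta\ge0$ for which some initial state and some causal controller ensure (2) for all $t\ge0$ and all disturbances with $|d(t)|\le\delta$.

### B. Periodic Dynamic Safety Margins

We add a phase $\theta\in\mathbb R/T\mathbb Z$ to the augmented system of [1]:
$$
\dot x=f(x)+g(x)u+d,\qquad \dot v=w,\qquad \dot\theta=1. \tag{3}
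$$

**Definition 2.** Let $\mathcal W\subset\mathcal V$ be compact, and let $\Delta(x,v,\theta)$ and $\pi(x,v,\theta)$ be smooth on an open set. The scalar function $\Delta$ is a *periodic DSM* over $\mathcal W$, with clearance $\varepsilon$, tolerance $\delta$ and speed $\rho$, if:

1. the set $\tilde{\mathcal C}=\{\Delta\ge0,\ v\in\mathcal W\}$ is compact, and its slice at each $(v,\theta)$ with $v\in\mathcal W$ is nonempty;
2. conditions (2) hold on $\tilde{\mathcal C}$ with $u=\pi$;
3. at points of $\tilde{\mathcal C}$ where $\Delta=0$, we have $\dot\Delta>0$ along (3) for $u=\pi$, all $|d|\le\delta$ and all $|w|\le\rho$.

Unlike the prestabilizing controller of [1], $\pi$ need not stabilize $\bar x(v)$.

### C. The Bracket Index

Let $f_v=f+g\bar u(v)$, $A=Df_v(\bar x(v))$ and $B=g(\bar x(v))$. A *bracket of degree* $j\ge1$ is an iterated Lie bracket of $f_v,g_1,\dots,g_m$ in which the fields $g_i$ occur $j$ times in total. This includes the $g_i$ themselves.

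Let $S_j(v)$ be the span of the values at $\bar x(v)$ of all brackets of degree at most $j$. Since $[f_v,X](\bar x)=-AX(\bar x)$, each $S_j$ is $A$-invariant, and $S_1$ is the controllable subspace of $(A,B)$. The *order* $k(v)$ is the least $j\ge1$ such that $A$ induces a Hurwitz map on $\mathbb R^n/S_j(v)$, and is infinite if there is no such $j$. Order one means that $(A,B)$ is stabilizable.

**Assumption 1.** For every $v\in\mathcal V$:

(a) the pair $(A,B)$ has no uncontrollable eigenvalue on the imaginary axis;

(b) the order $k(v)$ is finite.

**Remark 1.** Assumption 1 holds at all equilibria for a residual set of smooth pairs $(f,g)$. Part (b) follows from the Lie algebra rank condition, which is generic [22]. The pairs $(A,B)$ violating (a) form a closed semialgebraic set of codimension at least $m+1$. Together with the equilibrium equation, this imposes at least $n+m+1$ conditions on the $n+m$ variables $(x,u)$, so transversality excludes them.

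The condition $k(v)\le j$ says that $A$ and finitely many bracket values of degree at most $j$ form a stabilizable pair, so it is open in $v$. We can therefore fix an integer $k$ with $k(v)\le k$ on $\mathcal V$.

Finitely many brackets will suffice. The operator $\mathrm{ad}_{f_v}$ preserves the vector fields that are $O(|x-\bar x(v)|^k)$, and the quotient by these fields has dimension $N=n\binom{n+k-1}{n}$. The Cayley–Hamilton theorem gives
$$
\mathrm{ad}_{f_v}^Ng_i=\sum_{j<N}\alpha_j(v)\,\mathrm{ad}_{f_v}^jg_i+R_i,\qquad R_i=O(|x-\bar x(v)|^k), \tag{4}
$$
with $\alpha_j$ smooth.

Call the fields $\mathrm{ad}_{f_v}^jg_i$, $0\le j<N$, *generators*. Let $\mathfrak B$ consist of the generators and all iterated brackets of at most $k$ of them. A bracket of an $O(|x-\bar x|^k)$ field with at most $k-1$ other fields vanishes at $\bar x$. Hence, by (4) and the Jacobi identity, the members of $\mathfrak B$ of degree at most $j$ span $S_j(v)$ for each $j\le k$.

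**Definition 3.** Let $E(v,\varepsilon)$ be the matrix with columns $\varepsilon^{\deg X}X(\bar x(v))$, $X\in\mathfrak B$. Let $\mathcal L(v)$ be the real left spectral subspace of $A$ for the eigenvalues with positive real part. The *bracket index* is
$$
\sigma(v,\varepsilon)=\min\Big\{\varepsilon,\ \min_{p\in\mathcal L(v),\,|p|=1}|pE(v,\varepsilon)|\Big\}, \tag{5}
$$
with $\sigma=\varepsilon$ if $\mathcal L(v)=\{0\}$.

Unstable spectral subspaces persist under perturbation, so $\sigma$ is upper semicontinuous in $v$. Also,
$$
\sigma(v,\eta\varepsilon)\ge\eta^k\sigma(v,\varepsilon),\qquad 0<\eta\le1. \tag{6}
$$

By Assumption 1(a) and pole placement, $\mathcal V$ is covered by finitely many compact sets, on each of which a constant gain $K$ makes $A_K=A+BK$ hyperbolic. Assign one such gain to each $v$. Let $Q$ be the spectral projector of $A_K$ for the open right half-plane.

**Lemma 1.** *Under Assumption 1 there is $c_0\in(0,1]$ such that, for $v\in\mathcal V$ and $0<\varepsilon\le1$:*

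*(a) $\sigma(v,\varepsilon)\ge c_0\varepsilon^k$;*

*(b) if $p\in\mathcal L(v)$, $|p|=1$ and $|pE|\le c_0\varepsilon$, then $|pQ-p|\le1/2$.*

*Moreover, $\sigma(v,\varepsilon)\asymp\varepsilon^{k(v)}$ for each fixed $v$, with constants depending on $v$.*

*Proof.* If $v_j\to v$ and unit vectors $p_j\in\mathcal L(v_j)$ converge to $p$, then $p$ lies in the left spectral subspace of $A(v)$ for the closed right half-plane. Such a vector cannot annihilate $S_k(v)$. By compactness, $|pE(v,1)|\ge c_0$ for all $v$ and all unit $p\in\mathcal L(v)$. Now (6) gives (a).

If (b) failed for every $c_0$, we could choose such a sequence with a fixed gain $K$, with $p$ annihilating $S_1(v)$, and with $|pQ-p|\ge1/2$. On the annihilator of $S_1(v)$, the matrices $A$ and $A_K$ act identically and hyperbolically. Thus $pQ=p$, a contradiction.

For fixed $v$, the argument for (a), applied to $S_{k(v)}$, gives $\sigma\ge c\varepsilon^{k(v)}$. If $k(v)\ge2$, some complex left eigenvector with eigenvalue in the open right half-plane annihilates $S_{k(v)-1}$. Its real or imaginary part gives $\sigma\le C\varepsilon^{k(v)}$. If $k(v)=1$, use $\sigma\le\varepsilon$. ∎

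## III. From Lie Brackets to Robustness Limits

Both bounds use coordinates in which every bracket, at its natural size, is uniformly smooth. The dimensions of the spaces $S_j(v)$ may jump with $v$, and the construction must be insensitive to this.

### A. Adapted Coordinates

Let $\varepsilon^k\le\delta\le\varepsilon\le1$, and form the list of vector fields
$$
f_v;\qquad \varepsilon^{\deg X}X\quad(X\in\mathfrak B);\qquad \delta e_1,\dots,\delta e_n. \tag{7}
$$
In the variable $y=(x-\bar x(v))/\varepsilon$, a field $X$ becomes $\varepsilon^{-1}X(\bar x+\varepsilon y)$. Let $Y(y)$ be the matrix whose columns $Y_i$ are the fields (7) in this variable. It is uniformly smooth on $|y|\le1$, and
$$
Y(0)=\varepsilon^{-1}[\,0\ \ E\ \ \delta I\,].
$$
Every column other than the drift has derivative $O(\varepsilon)$.

We claim that
$$
[Y_i,Y_j]=\sum_h c_{ij}^hY_h \tag{8}
$$
with uniformly smooth coefficients. Call a field *negligible* if, in the variable $y$, it is $\delta/\varepsilon$ times a uniformly smooth field. These are exactly the uniformly smooth combinations of the last $n$ columns, and their brackets with uniformly smooth fields are negligible.

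Since $\delta\ge\varepsilon^k$, the fields $\varepsilon R_i$ and the scaled brackets of more than $k$ generators are negligible. The bracket of two scaled members of $\mathfrak B$ is therefore in the list or negligible. For a bracket with $f_v$, use the Jacobi identity to apply $\mathrm{ad}_{f_v}$ to each generator, and then use (4). This proves (8).

Choose a matrix $\mathsf O$ whose columns are an orthonormal basis of the row space of $Y(0)$. Put $Z=Y\mathsf O$ and $H=Z(0)$. Then $H$ is invertible and $Y(0)=H\mathsf O^\top$. For $s\in\mathbb R^n$, let $\Phi(s)$ be the point reached at time one from $y=0$ along the field $Z(\cdot)s$.

**Lemma 2 (Adapted coordinates).** *There is $r>0$, independent of $v,\varepsilon,\delta$ and $\mathsf O$, such that the following hold on the ball $|s|\le2r$.*

*(a) The map $\Phi$ is an embedding into $\{|y|\le1\}$, with $D\Phi(0)=H$ and $|\det D\Phi|\asymp|\det H|$. Both $\Phi$ and $\hat Y=(D\Phi)^{-1}Y\circ\Phi$ are uniformly smooth, and $\hat Y(0)=\mathsf O^\top$.*

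*(b) For any two points $s,s'$ of the ball,*
$$
\Phi(s')-\Phi(s)=MY(0)b\quad\text{with}\quad |b|\le C,\quad |M-I|\le C\varepsilon.
$$

*Proof.* On a small fixed ball, $\Phi$ is uniformly smooth and takes values in $\{|y|\le1\}$. Let $\varphi(t)=\Phi(ts)$, and let $\Psi(t)$ be the transition matrix of $D(Zs)$ along $\varphi$. By (8),
$$
\frac{d}{dt}Y(\varphi)=D(Zs)\,Y(\varphi)+Y(\varphi)\Lambda(t,s),
$$
where $\Lambda$ is uniformly smooth and vanishes at $s=0$. Hence
$$
Y(\varphi(t))=\Psi(t)Y(0)U(t),\qquad \dot U=U\Lambda,\quad U(0)=I. \tag{9}
$$
Put $\bar U=\int_0^1U\,dt$. Variation of constants gives
$$
D\Phi(s)=\Psi(1)\int_0^1\Psi(t)^{-1}Y(\varphi(t))\,\mathsf O\,dt=\Psi(1)H\,\mathsf O^\top\bar U\mathsf O.
$$
The matrix $\mathsf O^\top\bar U\mathsf O$ is uniformly smooth and equals $I$ at $s=0$. On a fixed smaller ball, $D\Phi$ is thus invertible, its determinant is as stated, and
$$
\hat Y=(\mathsf O^\top\bar U\mathsf O)^{-1}\mathsf O^\top U(1).
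$$
The possibly ill-conditioned matrix $H$ has cancelled, so $\hat Y$ is uniformly smooth.

Since $\hat Y(0)\mathsf O=I$, the inverse function theorem shows the following for small $r$. Any $s,s'$ in the ball of radius $2r$ are joined by a time-one trajectory of $\hat Y\mathsf O\beta$ with $|\beta|\le Cr$, and this trajectory stays in the region just considered. Its image under $\Phi$ is a trajectory of $Z\beta$, whose velocity satisfies $\ddot y=D(Z\beta)\dot y$.

The row of $\mathsf O$ corresponding to the drift is zero, so $DZ=O(\varepsilon)$. Therefore
$$
\Phi(s')-\Phi(s)=M'Z(\Phi(s))\beta,\qquad |M'-I|\le C\varepsilon r.
$$
For small $r$, both $M'$ and $Z\circ\Phi=D\Phi\,\hat Y\mathsf O$ are invertible. Thus $\Phi(s')=\Phi(s)$ forces $\beta=0$, which proves injectivity. Finally, (9) gives (b) with $M=M'\Psi(1)$ and $b=U(1)\mathsf O\beta$. ∎

With $u=\bar u(v)+\varepsilon\mu$, the undisturbed system becomes
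$$
\dot s=F_0(s)+G(s)\mu,\qquad G=[F_1\ \cdots\ F_m], \tag{10}
$$
where the $F_i$ are columns of $\hat Y$. Its linearization at the origin is $\hat A=H^{-1}AH$, $\hat B=H^{-1}B$. The matrices
$$
\hat A+\hat BKH=H^{-1}A_KH \tag{11}
$$
are bounded and have the spectrum of $A_K$. They therefore lie in a fixed compact set of hyperbolic matrices.

### B. A Limit for All Causal Controllers

We use two standard facts [23], both uniform over compact sets of hyperbolic matrices. First, for $h$ bounded on $\mathbb R$, the equation $\dot y=A_Ky+h$ has exactly one bounded solution,
$$
(\mathcal Gh)(t)=\int_{-\infty}^te^{(t-\tau)A_K}(I-Q)h\,d\tau-\int_t^\infty e^{(t-\tau)A_K}Qh\,d\tau,
$$
and $\|\mathcal Gh\|_\infty\le C\|h\|_\infty$. Second, if $A_K$ is perturbed by a sufficiently small time-varying matrix, every solution of the homogeneous equation that is bounded on $[0,\infty)$ satisfies $|y(t)|\le Ce^{-ct}|y(0)|$.

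**Theorem 1 (Robustness limit).** *Under Assumption 1 there are $C,\varepsilon_0>0$ such that $\delta^*(v,\varepsilon)\le C\sigma(v,\varepsilon)$ for all $v\in\mathcal V$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Write $u=\bar u(v)+\varepsilon(Ky+\nu)$. Then
$$
\dot y=A_Ky+B\nu+d/\varepsilon+R(y,\nu),
$$
where $R$ and $\partial R/\partial y$ are $O(\varepsilon)$ for $|y|,|\nu|\le1$. Fix a small $\eta_1>0$ and let $\varepsilon$ be small. For signals on $\mathbb R$ with $|\nu|,|d|/\varepsilon\le\eta_1$, the contraction principle gives a unique solution $y[\nu,d]$ that stays in the unit ball for all time. Subtracting the fixed-point equations gives
$$
y[\nu,d]-y[\nu,0]=\mathcal Gd/\varepsilon+O(\|d\|_\infty). \tag{12}
$$

*Step 1: undisturbed bounded solutions lie in the chart.* Take $\Phi$ from Lemma 2, with $\varepsilon^k$ in place of $\delta$. System (10) with $\mu=K\Phi(s)+\nu$ is uniformly smooth and has linear part (11). If $\eta_1$ is small, the contraction principle gives a solution on $\mathbb R$ with $|s|\le C\eta_1\le r$. Its image under $\Phi$ stays in the unit ball, so it equals $y[\nu,0]$. Hence
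$$
y[\nu,0](t)\in\Phi(\{|s|\le r\})\quad\text{for all }t. \tag{13}
$$

*Step 2: choice of the disturbance.* Suppose a causal controller tolerates disturbances of size $\delta>0$ with clearance $\eta\varepsilon$, where $\eta>0$ is a small constant. Within this clearance, $|f+gu|\le C\eta\varepsilon$. A larger constant disturbance would drive the state out, so $\delta\le C\eta\varepsilon$. Fix $\eta$ so that $\delta\le\eta_1\varepsilon$ and so that clearance $\eta\varepsilon$ implies $|\nu|\le\eta_1$.

We show that $\delta\le C\sigma(v,\varepsilon)$. This is clear if $\sigma\ge c_0\varepsilon$. Otherwise let $p$ attain the inner minimum in (5), and put $\xi=c_1\delta\,Qp^\top$. Here $c_1>0$ is a constant small enough that $|A_K\xi|\le\delta$. Lemma 1(b) gives $p\xi\ge c_1\delta/2$.

Let $d$ be zero before a time $t_1$ and equal to $-A_K\xi$ afterwards. Then $(\mathcal Gd)(t_1)=\xi$.

*Step 3: comparison of two responses.* Let $\nu$ and $\nu'$ be the closed-loop responses to the zero disturbance and to $d$, extended by zero to $t<0$. The two closed-loop trajectories differ from $y[\nu,0]$ and $y[\nu',d]$, respectively, by at most $Ce^{-ct}$. Choose $t_1$ so that $Ce^{-ct_1}\le\delta$.

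By causality, the closed-loop trajectories agree at $t_1$. Thus (12) gives
$$
\varepsilon\big(y[\nu,0](t_1)-y[\nu',0](t_1)\big)=\xi+O(\varepsilon\delta).
$$
By (13) and Lemma 2(b), the left side equals $M(Eb+\varepsilon^kb')$, with $b,b'$ bounded and $M=I+O(\varepsilon)$. Since $|\xi|\le C\delta$,
$$
\xi=Eb+O(\varepsilon^k+\varepsilon\delta).
$$
Multiplying by $p$ yields
$$
c_1\delta/2\le C\big(\sigma(v,\varepsilon)+\varepsilon^k+\varepsilon\delta\big). \tag{14}
$$
For small $\varepsilon$, the last term can be moved to the left, and Lemma 1(a) absorbs $\varepsilon^k$. We obtain $\delta^*(v,\eta\varepsilon)\le C\sigma(v,\varepsilon)$. Inequality (6) completes the proof. ∎

**Remark 2.** Inequality (14) does not use Assumption 1(b). At an equilibrium of infinite order satisfying Assumption 1(a), we have $\sigma=0$ for every choice of $k$, so $\delta^*=O(\varepsilon^k)$ for every $k$. Finite order is therefore necessary there for any polynomial margin.

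## IV. Lyapunov-based Periodic Dynamic Safety Margins

The rescaled systems (10) have compact closure in $C^\infty$. We first construct stabilizable periodic orbits for a compact family of systems, and then undo the scaling.

### A. A Common Dither

Brackets and order for a system $F=(F_0,\dots,F_m)$ of the form (10) are defined at the origin as in Section II. Along a trajectory, let $p$ solve the adjoint equation $\dot p=-pD(F_0+G\mu)$. The $j$-th time derivative of $pG(s)$ is a function
$$
o_j(F,s,p,J),\qquad J=(\mu,\dot\mu,\dots,\mu^{(j-1)}).
$$
It is continuous in its arguments, linear in $p$ and polynomial in $J$. The next lemma is a case of the equality of observation spaces in [14]; see also [12]. We include a proof.

**Lemma 3.** *If $pX(0)\ne0$ for some bracket $X$, then $o_j(F,0,p,\cdot)$ is a nonzero polynomial for some $j$.*

*Proof.* Set $\mu_0=1$. For any field $X$, the time derivative of $pX(s)$ is $\sum_h\mu_h\,p[F_h,X](s)$. For a polynomial input and $i\ge1$, the Taylor series of $pF_i(s)$ at $t=0$ is therefore $\sum_Ic_I\mu_I(t)$. The sum is over words $I=(i_1,\dots,i_q)$ in $\{0,\dots,m\}$, and
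$$
c_I=p\,\mathrm{ad}_{F_{i_1}}\cdots\mathrm{ad}_{F_{i_q}}F_i(0),\qquad
\mu_I(t)=\int_{0<t_1<\dots<t_q<t}\prod_{h=1}^q\mu_{i_h}(t_h)\,dt_1\cdots dt_q .
$$

Suppose all these series vanish. Replacing $\mu$ by $\mu(\cdot/\tau)$ and $t$ by $\tau t$ multiplies $\mu_I$ by $\tau^{|I|}$. Each Taylor coefficient involves finitely many words, so $\sum_{|I|=q}c_I\mu_I\equiv0$ for each $q$. By density in $L^1$, this identity also holds for piecewise constant inputs.

Apply constant values $b^1,\dots,b^q$ for durations $\tau_1,\dots,\tau_q$. The coefficient of $\tau_1\cdots\tau_q$ at the final time is $\sum_{|I|=q}c_Ib^1_{i_1}\cdots b^q_{i_q}$, where $b^h_0=1$. It vanishes for all choices of the values, so every $c_I$ is zero. By the Jacobi identity, the brackets appearing in the $c_I$ span all brackets of positive degree. This contradicts $pX(0)\ne0$. ∎

We also use two results on $T$-periodic linear pairs $(A(t),B(t))$ [24]. The pair fails to be stabilizable exactly when a left eigenvector of its monodromy matrix, with eigenvalue of modulus at least one, generates an adjoint solution satisfying $p(t)B(t)\equiv0$. If the pair is stabilizable, then
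$$
-\dot P=A^\top P+PA-PBB^\top P+I \tag{15}
$$
has a unique $T$-periodic positive definite solution, and $A-BB^\top P$ is exponentially stable.

In the next lemma, the scalar $\chi$ allows the dither to be turned off.

**Lemma 4 (Common dither).** *Let $\mathcal P$ be a compact set of pairs $(F,\chi)$, where $F$ is $C^\infty$ on $|s|\le r$ and $\chi\in[0,1]$. Suppose that, for each pair:*

- *$F_0(0)=0$ and the origin has finite order;*
- *the linearization satisfies $\operatorname{rank}[\hat A\ \hat B]=n$;*
- *$\chi=1$ if $(\hat A,\hat B)$ is not stabilizable.*

*Then there is $T>0$ such that each pair has a smooth $T$-periodic trajectory $\gamma$, with $T$-periodic input $\bar\mu$, whose linearization is stabilizable. These trajectories and the associated solutions $P$ of (15) have the following properties.*

*(a) $|\gamma|\le r/2$, $|\bar\mu|\le1/2$ and $cI\preceq P\preceq CI$, uniformly on $\mathcal P$.*

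*(b) Along any smooth family through a point of $\mathcal P$, the functions $\gamma,\bar\mu,P$ are locally smooth in the parameter. Their parameter derivatives at that point are at most $C(\|\partial F\|_{C^1}+|\partial\chi|)$.*

*(c) The construction commutes with orthogonal changes of $s$. If $\chi=0$, then $\gamma=0$, $\bar\mu=0$ and $P$ is constant.*

*Proof.* *Step 1: closing the orbit.* Choose $T$ with $T|\hat A|\le1$ on $\mathcal P$. Given a $T$-periodic dither $a$ and $\xi\in\mathbb R^n$, solve (10) with
$$
\gamma(0)=\hat A^\top\xi,\qquad \bar\mu=\hat B^\top\xi+\chi a. \tag{16}
$$
Since the system is control-affine, $\gamma(T)-\gamma(0)$ is smooth near zero as a function of $(\xi,a)\in\mathbb R^n\times L^1$, with bounds uniform on $\mathcal P$. Its derivative in $\xi$ at zero is
$$
\Big(\int_0^Te^{t\hat A}dt\Big)\big(\hat A\hat A^\top+\hat B\hat B^\top\big),
$$
which is uniformly invertible. For small $\|a\|_{L^1}$, the implicit function theorem gives a unique small $\xi$ that makes $\gamma$ periodic. Moreover, $|\xi|+\|\gamma\|_\infty\le C\|a\|_{L^1}$.

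*Step 2: choosing the dither.* Consider the compact set of pairs $(F,p)$, where $F$ occurs in $\mathcal P$ and $p$ is a complex unit left eigenvector of $\hat A$ whose eigenvalue has nonnegative real part. By finite order and Lemma 3, each pair satisfies $o_j(F,0,p,J)\ne0$ for some $j$ and some $|J|\le1/8$. This condition is open, so finitely many choices $(j_1,J_1),\dots,(j_q,J_q)$ serve all pairs.

Fix distinct times $t_1,\dots,t_q\in(0,T)$. Multiplying Taylor polynomials by narrow cutoff functions gives smooth $T$-periodic dithers $a_h$, $h\in\mathbb N$, with jet $J_i$ at each $t_i$, with $|a_h|\le1/4$, and with $\|a_h\|_{L^1}\to0$.

We claim that for large $h$, the dither $a_h$ gives a stabilizable linearization for every member of $\mathcal P$. Otherwise, along a subsequence, there are pairs $(F^h,\chi_h)\to(F,\chi)$ and adjoint solutions $p_h(t)$ violating the periodic stabilizability test, with $p_h(0)\to p$ and $|p|=1$.

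The monodromy matrices converge to $e^{T\hat A}$. Since $T|\hat A|\le1$, the matrix $\hat A$ is a polynomial in $e^{T\hat A}$. Thus $p\hat A=zp$ with $\operatorname{Re}z\ge0$, and $p_h(t)\to e^{-zt}p$. In the limit $p\hat B=0$, so $\chi=1$.

The jet of the input at $t_i$ therefore converges to $J_i$. All time derivatives of $p_hG^h(\gamma_h)$ vanish at $t_i$. Passing to the limit gives $e^{-zt_i}o_{j_i}(F,0,p,J_i)=0$ for every $i$, a contradiction. Fix $a=a_h$ with $h$ large enough that the bounds on $\gamma$ and $\bar\mu$ also hold.

*Step 3: dependence on the system.* The derivative of (15) with respect to $P$ is the Lyapunov operator of an exponentially stable periodic system, which is invertible on periodic functions. By the implicit function theorem, $P$ depends smoothly on the periodic linearization. Compactness of $\mathcal P$ bounds $P$, $P^{-1}$ and the inverse of this operator. This proves (a), and differentiating the periodicity condition and (15) proves (b). Statement (c) follows from (16), (15) and uniqueness. ∎

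### B. Construction of the Margin

Define the compact set of references
$$
\mathcal V_{\varepsilon,\delta}=\{v\in\mathcal V\mid\sigma(v,\varepsilon)\ge\delta\}.
$$
By Lemma 1(a), it is all of $\mathcal V$ when $\delta\le c_0\varepsilon^k$. Also fix a compact, possibly empty, set $\mathcal V_0\subset\mathcal V$ of order-one references at which the system should be able to rest.

**Theorem 2 (Lyapunov-based periodic DSMs).** *Under Assumption 1 there are $T,\lambda,C_1>0$ with the following property. For all $0<\varepsilon\le1$ and $\delta>0$, there are smooth functions $V(x,v,\theta)\ge0$ and $\pi(x,v,\theta)$ on an open set such that*
$$
\tilde{\mathcal N}=\{V\le2,\ v\in\mathcal V_{\varepsilon,\delta}\}
$$
*is compact, and $V(\cdot,v,\theta)$ has exactly one zero for each $v\in\mathcal V_{\varepsilon,\delta}$ and each $\theta$. On $\tilde{\mathcal N}$, conditions (2) hold with $u=\pi$, and*
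$$
\frac{\partial V}{\partial x}(f+g\pi)+\frac{\partial V}{\partial\theta}\le-\lambda V,\qquad
\Big|\frac{\partial V}{\partial x}\Big|\le\frac{C_1}{\delta},\qquad
\Big|\frac{\partial V}{\partial v}\Big|\le\frac{C_1}{\varepsilon}. \tag{17}
$$
*For $v\in\mathcal V_0\cap\mathcal V_{\varepsilon,\delta}$, the functions $V$ and $\pi$ do not depend on $\theta$, and the zero of $V$ is $\bar x(v)$.*

*Proof.* We may assume that $\mathcal V_{\varepsilon,\delta}$ is nonempty, so $\delta\le\varepsilon$. Keep this set of references and replace $\delta$ by $\max\{\delta,\varepsilon^k\}$, which only strengthens (17). By Lemma 1(a), we now have
$$
\varepsilon^k\le\delta\le\varepsilon\le1,\qquad \sigma(v,\varepsilon)\ge c_0\delta. \tag{18}
$$
Choose a smooth $\chi:\mathbb R^l\to[0,1]$ that is zero on $\mathcal V_0$ and one on the closed set $\{v\in\mathcal V\mid k(v)>1\}$.

Let $\mathcal P$ be the closure of the set of pairs $(F,\chi(v))$ arising from (10), over all data satisfying (18) and all choices of $\mathsf O$. It is compact by Lemma 2 and the Arzelà–Ascoli theorem.

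*Step 1: the hypotheses of Lemma 4 hold on $\mathcal P$.* Let $F$ be the limit of systems with data $(v_j,\varepsilon_j,\delta_j)$. Along a subsequence, $v_j\to v$, the gain $K$ is fixed, and $H_j$ converges. By (11), some feedback makes the linearization $(\hat A,\hat B)$ of $F$ hyperbolic. Hence it has no uncontrollable imaginary eigenvalue, and in particular $\operatorname{rank}[\hat A\ \hat B]=n$.

If $k(v)=1$, the same argument with a stabilizing gain shows that $(\hat A,\hat B)$ is stabilizable. Otherwise $\chi(v)=1$.

Suppose $F$ has infinite order. Then a complex unit left eigenvector $p$ of $\hat A$, with eigenvalue $z$ satisfying $\operatorname{Re}z>0$, annihilates every bracket at the origin. Apply to $p$ the spectral projector of $\hat A_j$ for a small disc around $z$, and call the result $p_j$. Then $p_j\to p$, and $q_j=p_j(\varepsilon_jH_j)^{-1}$ belongs to the complexification of $\mathcal L(v_j)$.

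The matrix $\mathsf O_j^\top=(\varepsilon_jH_j)^{-1}[\,0\ \ E_j\ \ \delta_jI\,]$ has orthonormal rows. With (18), this gives
$$
|p_j|^2=|q_jE_j|^2+\delta_j^2|q_j|^2\le(1+c_0^{-2})|q_jE_j|^2.
$$
The entries of $q_jE_j$ are the products of $p_j$ with brackets of the $j$-th rescaled system at the origin, so they tend to zero. This contradicts $|p|=1$.

*Step 2: definition of $V$ and $\pi$.* Apply Lemma 4. For $x=\bar x(v)+\varepsilon\Phi(s)$ with $|s|<r$, put $e=s-\gamma(\theta)$ and
$$
V=\frac{e^\top P(\theta)e}{\Gamma},\qquad
\pi=\bar u(v)+\varepsilon\big(\bar\mu(\theta)-G(\gamma(\theta))^\top P(\theta)e\big). \tag{19}
$$
Changing $\mathsf O$ changes $s$ by an orthogonal map, so these functions do not depend on the choice of $\mathsf O$. They are smooth in $v$ near $\mathcal V_{\varepsilon,\delta}$ by Lemma 4(b), since we may take $\mathsf O=Y(0)^\top(Y(0)Y(0)^\top)^{-1/2}$.

For constant $v$ and $d=0$, equation (15) gives
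$$
\frac{d}{dt}\,e^\top Pe\le-|e|^2+C|e|^3.
$$
Choose the constant $\Gamma$ so small that $V\le2$ implies $|e|\le r/4$, $C|e|\le1/2$ and $|G^\top Pe|\le1/2$. This gives compactness of $\tilde{\mathcal N}$, conditions (2), and the first inequality in (17).

The fields $\delta e_i$ are bounded in the coordinate $s$, which gives the second inequality. The statement about $\mathcal V_0$ follows from Lemma 4(c).

*Step 3: the derivative in $v$.* Fix a reference $v_0$ and a unit vector $\omega\in\mathbb R^l$, and put $v=v_0+\varepsilon\tau\omega$. Work in the fixed coordinate $s$ associated with $v_0$. Primes denote derivatives in $\tau$ at zero. We must show that $V'$ is bounded.

In this coordinate the drift is
$$
f_v=F_0+G\,\frac{\bar u(v)-\bar u(v_0)}{\varepsilon},
$$
while $\varepsilon g_i$ and $\delta e_i$ do not depend on $\tau$. Taking brackets shows that the whole list (7) is uniformly smooth in $(s,\tau)$.

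Let $\bar s(\tau)$ be the coordinate of $\bar x(v)$. Then $H\bar s'=D\bar x\,\omega$, and differentiating the equilibrium equation gives $\hat A\bar s'+\hat B\,D\bar u\,\omega=0$. Hence
$$
(\hat A+\hat BKH)\bar s'=\hat B\,(K\,D\bar x-D\bar u)\,\omega.
$$
The matrix on the left has bounded inverse by (11), so $\bar s'$ is bounded.

The list (7), evaluated at $\bar s(\tau)$, thus has bounded derivative and equals $\mathsf O^\top$ at $\tau=0$. Its row space is independent of the coordinates. Gram–Schmidt orthogonalization therefore gives a choice $\mathsf O(\tau)$ with $\mathsf O'$ bounded.

It follows from the flow defining $\Phi$ that the chart at $v$, read in the chart at $v_0$, is the identity at $\tau=0$ and has a uniformly smooth $\tau$-derivative. Consequently $F'$ is bounded in $C^1$. Since $\chi'$ is also bounded, Lemma 4(b) bounds $\gamma'$ and $P'$. Differentiating (19) now bounds $V'$. ∎

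### C. Optimization-based Policy

Let $\Delta=1-V$ and $c_2=\lambda/(4C_1)$. Given a nominal input $\kappa$ and a reference velocity $w$, consider
$$
\begin{aligned}
\min_{u\in\mathcal U}\quad&|u-\kappa|^2\\
\text{s.t.}\quad&\frac{\partial\Delta}{\partial x}(f+gu)+\frac{\partial\Delta}{\partial v}w+\frac{\partial\Delta}{\partial\theta}-c_2\delta\Big|\frac{\partial\Delta}{\partial x}\Big|\ge-\lambda\Delta .
\end{aligned} \tag{20}
$$
For polyhedral $\mathcal U$ this is a quadratic program with one barrier constraint.

**Corollary 1 (DSM-CBF policy).** *In the setting of Theorem 2, $\Delta$ is a periodic DSM over $\mathcal V_{\varepsilon,\delta}$ with clearance $\varepsilon$, tolerance $c_2\delta$ and speed $c_2\varepsilon$.*

*Suppose also that (2) implies $(x,u)\in\mathcal X\times\mathcal U$, that $|d|\le c_2\delta$, and that $v(t)$ is a path in $\mathcal V_{\varepsilon,\delta}$ with Lipschitz constant at most $c_2\varepsilon$. Then (20) is feasible on $\tilde{\mathcal N}$. Every solution that starts with $\Delta\ge0$ and uses feasible inputs keeps $\Delta\ge0$ and $x\in\mathcal X$.*

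*Proof.* By (17), the left side of the constraint at $u=\pi$ is at least $\lambda V-\lambda/2=-\lambda\Delta+\lambda/2$. This proves feasibility and the DSM property. Any feasible input gives $\dot\Delta\ge-\lambda\Delta$ on $\tilde{\mathcal N}$, which preserves $\Delta\ge0$. ∎

**Remark 3.** If $u=\pi$, $d=0$ and $v(t)$ stops at a point of $\mathcal V_0$, the state converges exponentially to the corresponding equilibrium. The reference speed cannot be improved in order: (2) with $d=0$ gives $|\dot x|\le C\varepsilon$, so any controller needs a time of order $1/\varepsilon$ to cover a fixed distance.

### D. Optimality

Let $\Omega(v,\varepsilon)$ be the set of states on undisturbed trajectories that satisfy (2) for all $t\in\mathbb R$. It contains every periodic motion satisfying (2), but can be smaller than the forward viability kernel.

**Theorem 3 (Periodic DSMs are optimally robust).** *Under Assumption 1 there are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

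*(a) For every $v\in\mathcal V$,*
$$
c\,\sigma(v,\varepsilon)\le\delta^*(v,\varepsilon)\le C\,\sigma(v,\varepsilon).
$$
*In particular, $\delta^*(v,\varepsilon)\asymp\varepsilon^{k(v)}$ for each fixed $v$, with constants depending on $v$.*

*(b) For every $\delta>0$, a single periodic DSM with clearance $\varepsilon$, tolerance $c\delta$ and speed $c\varepsilon$ covers all $v\in\mathcal V$ with $\delta^*(v,\varepsilon)\ge\delta$.*

*(c) For each reference $v$ covered by this DSM and each $\theta$, the slice of its safe set has volume at least $c\operatorname{vol}\Omega(v,\varepsilon)$.*

*Proof.* The upper bound in (a) is Theorem 1. For the lower bound, apply Corollary 1 with $\delta=\sigma(v,\varepsilon)$, a constant reference and the causal controller $\pi$. The pointwise statement follows from Lemma 1.

The references in (b) belong to $\mathcal V_{\varepsilon,\delta/C}$ by Theorem 1. Apply Corollary 1 to that set.

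For (c), each slice contains the image of a ball of fixed radius in the coordinate $s$. By Lemma 2(a) and (18), its volume is at least
$$
c\,\det(EE^\top+\varepsilon^{2k}I)^{1/2}.
$$
With $\eta$ as in the proof of Theorem 1, inclusion (13) places $\Omega(v,\varepsilon)$ in the chart at scale $\varepsilon/\eta$. Replacing $\varepsilon$ by $\varepsilon/\eta$ increases the displayed quantity by at most a factor $\eta^{-kn}$. Lemma 2(a) now gives the required upper bound on $\operatorname{vol}\Omega$. ∎

**Remark 4.** Assumption 1(a) cannot be omitted. The system $\dot x_1=u$, $\dot x_2=x_1^2$ has order two at the origin and $\sigma=\varepsilon$. Any positive constant disturbance in the second equation makes $x_2$ unbounded, so $\delta^*=0$.

## V. DSM-CBF Synthesis Approach Summary

Given a clearance and a disturbance level, first evaluate the index (5). This takes finitely many derivatives of $f$ and $g$ at the equilibrium and one singular value computation. For small clearance, the index decides up to a constant whether robust safety is possible at all.

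Where it is possible, compute the chart $\Phi$ by integrating a combination of the scaled brackets. Then solve the periodicity condition for (16) and the periodic Riccati equation (15). Formula (19) gives the margin, and (20) gives the safety filter. The period, the dither shape and the threshold $\Gamma$ are the same for all references, clearances and disturbance levels. The proof selects the last two by compactness and does not supply numerical values.

## VI. Examples

### A. Loss of Stabilizability at One Point

Consider
$$
\dot x_1=u,\qquad \dot x_2=x_2-x_1^2, \tag{21}
$$
with $\bar x(v)=(v,v^2)$, $\bar u=0$ and $\mathcal V=[-1,1]$. Here $\det[B\ \ AB]=-2v$, and the eigenvalue $1$ is uncontrollable at $v=0$. Because the determinant changes sign, this loss of stabilizability survives small perturbations of the model.

The generators are $e_1$ and $\pm2x_1e_2$, and their bracket is $\pm2e_2$. Thus Assumption 1 holds with $k=2$. The space $\mathcal L(v)$ is spanned by $(-2v,1)$, so Theorem 3 gives
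$$
\delta^*(v,\varepsilon)\asymp\varepsilon|v|+\varepsilon^2
$$
for small $\varepsilon$, uniformly in $v$. One periodic DSM covers the entire path with tolerance of order $\varepsilon^2$. Without a phase, strict invariance is impossible.

**Proposition 1 (The phase is needed).** *Let $\varepsilon<1$. For (21), there is no smooth $\Delta(x,v)$ on a relatively open subset of $\mathbb R^2\times[-1,1]$ with both of the following properties:*

- *the set $\{\Delta\ge0\}$ is nonempty, compact and contained in $\{|x-\bar x(v)|\le\varepsilon\}$;*
- *at each zero of $\Delta$, some $u$ gives $\frac{\partial\Delta}{\partial x}(f+gu)>0$.*

*Proof.* Suppose such a function exists. Then $\nabla_x\Delta\ne0$ on its compact zero set, so the boundaries of the slices form a smooth isotopy of finite unions of circles.

At a lowest point of a slice, $\nabla_x\Delta$ is a positive multiple of $e_2$. The second property then gives $x_2>x_1^2$. Hence $x_2>0$ on every slice. Wherever $\nabla_x\Delta$ is a negative multiple of $e_2$ on the boundary, the same property gives $x_1^2>x_2>0$, so $x_1\ne0$.

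Follow one boundary circle from $v=-1$ to $v=1$. The normalized gradient maps it to the unit circle with degree $\pm1$. This map avoids $-e_2$ on $\{x_1=0\}$, so its local degree over $-e_2$ on the part $\{x_1<0\}$ is constant in $v$. At $v=-1$ that part is the whole circle, and at $v=1$ it is empty. This is a contradiction. ∎

### B. Inverted Pendulum on a Curved Track

Consider a linear inverted pendulum whose base moves along a smooth, unit-speed plane curve $\psi$:
$$
\ddot z=z-\psi(q),\qquad \ddot q=u,\qquad z\in\mathbb R^2.
$$
One input must balance the pendulum in two directions. The equilibria are $q=v$, $z=\psi(v)$, with zero velocities.

No equilibrium with nonzero curvature can be stabilized. Indeed, a unit normal $\mathsf n$ at $\psi(v)$ satisfies $\mathsf n^\top(\psi(q)-\psi(v))\le0$ for $q$ near $v$. The quantity $\zeta=\mathsf n^\top(z+\dot z-\psi(v))$ then obeys $\dot\zeta\ge\zeta$. Every trajectory starting with $\zeta>0$ leaves a fixed neighborhood of the equilibrium. On a circular track, the stabilizability hypotheses of [1], [4] and [5] therefore fail at every reference.

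By induction, the brackets of degree $j$ are combinations of the fields $\dot q^{\,i}\psi^{(i+j)}(q)$, $i\ge0$, placed in the $z$ or $\dot z$ component, together with $\partial_q$ and $\partial_{\dot q}$ when $j=1$. The field $\psi^{(j)}$ in the $\dot z$ component occurs by bracketing the drift $j$ times with $\partial_q$.

The uncontrollable eigenvalues are $\pm1$. Thus Assumption 1 holds whenever $\psi'(v),\dots,\psi^{(k)}(v)$ span the plane for all $v\in\mathcal V$. The unstable left vectors are the linear forms
$$
a^\top(z+\dot z)-a^\top\psi'(v)\,(q+\dot q),\qquad a\in\mathbb R^2.
$$
For small $\varepsilon$, Theorem 3 gives
$$
\delta^*(v,\varepsilon)\asymp\min_{|a|=1}\ \max_{1\le j\le k}\ \varepsilon^j\,|a^\top\psi^{(j)}(v)|.
$$
By Taylor's theorem, this is comparable to the width of the narrowest strip containing the arc $\psi([v-\varepsilon,v+\varepsilon])$. The margin has order $\varepsilon^2$ where the track bends and $\varepsilon^3$ at an ordinary inflection point. A periodic DSM attains both orders by rocking the base along the track.

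## VII. Conclusion

For smooth control-affine systems satisfying two generic conditions, a weighted Lie bracket test determines the robustness of safety at small clearance around equilibria, up to a uniform constant. A Lyapunov-based DSM with one phase variable achieves this robustness, including at equilibria that no controller can stabilize.

The optimality statement concerns additive disturbances acting in all directions, with a common clearance for states and inputs, and its constants are not explicit. It excludes uncontrollable eigenvalues on the imaginary axis, which occur in nonholonomic vehicles. Finding the corresponding law in that case, and for disturbances confined to given directions, remains open here.
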